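# Bases and Encodings for Equivariant Graph Learning with Stable $k$-WL Expressive Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant graph networks of order $k$ match the $k$-Weisfeiler-Leman ($k$-WL) algorithm, but the dimension of their linear layers is a Bell number. He and Cheng (2025) retain this power with $3(2^k-1)-k$ basis elements and $k-1$ adjacency channels. We ask how far these two reductions can go if the power must be *stable*: basis elements are normalized to averages, and a fixed network must keep two graphs apart when their nodes are replaced by arbitrarily many copies.

For every $k\ge3$ and for simple undirected graphs, we determine exactly which subsets of the basis and which sets of adjacency channels have stable $k$-WL power. Designs that meet two finite combinatorial conditions approximate the full normalized model uniformly on large graphs. All other designs fail on the $n$-node blow-ups of one explicit pair of graphs, where adversarial relative errors of $3k^2/n$ defeat every network. The GNN-a design of He and Cheng is exactly one channel short: with their basis, the channels must form a connected non-bipartite graph on the $k$ axes. Not counting invariant readouts, the smallest stable basis has two elements, or $k-1$ if pure permutations of the axes are excluded. One channel suffices in both cases.

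**Keywords:** Permutation invariant/equivariant, Expressive power, Weisfeiler-Leman, Homomorphism densities, Graph neural networks

## 1. Introduction

Higher-order graph neural networks store a feature for every $k$-tuple of nodes. The invariant graph networks ($k$-IGNs) of Maron et al. (2019b) update these features with all permutation-equivariant linear maps. They match the $k$-WL algorithm (Maron et al., 2019a), by which we always mean the non-folklore version. Their cost has motivated a search for smaller models with the same power.

The GNN-a model of He and Cheng (2025) makes two savings. Its basis has $3(2^k-1)-k$ elements, among which the only maps into order-$k$ tensors are the $k$ sums along one axis. Its input records adjacency only between consecutive positions of a tuple.

The two savings interact. Consider a network that stays on tuples of distinct nodes, averages along axes, and multiplies entries. As the number $n$ of nodes grows, its output approaches a combination of homomorphism densities. Every vertex of a counted pattern belongs to an axis, and every edge joins consecutive axes, so all the patterns are bipartite. Such a network cannot maintain a gap between large blow-ups of a hexagon and of two triangles, whatever $k$ is. The order-reducing elements of the basis repair this example. We show that they do not repair all examples.

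In this work, we classify all combinations of basis elements and adjacency channels for $k\ge3$.

1. Two conditions characterize stable $k$-WL power (Theorem 3). A design that meets them approximates every normalized $k$-IGN uniformly on large simple graphs.
2. Every other design fails on the blow-ups of the same pair of graphs, under errors of relative size $3k^2/n$ (Theorem 8). This holds at any depth and width, even with discontinuous activations and weights that depend on $n$.
3. The basis of He and Cheng needs exactly $k$ channels for stability. With their $k-1$ channels, the error it tolerates on our example is $\Theta(1/n)$. Other bases are stable with two equivariant elements and one channel, and one element never suffices (Section 6).

These results do not contradict the separation theorem for GNN-a, which permits exact arithmetic and a new network for every graph size.

## 2. Related work

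**Reduced equivariant bases.** Geerts and Reutter (2022) bound $k$-IGNs by $k$-WL and match this bound with a simple subclass that receives full atomic types. Albooyeh et al. (2019) describe the basis through pooling and broadcasting between diagonals, and Cai and Wang (2022) study its normalized form on large graphs. We use both descriptions. The closest result to ours is due to Herbst and Jegelka (2025). Building on Böker (2023), they show that $\sum_j j!\binom kj^2$ basis elements per layer suffice for $k$-WL power on graphons. These works give sufficient sets of operations. We give a condition that is also necessary and that accounts for the encoding.

**Homomorphism counts.** Two graphs are $k$-WL equivalent if and only if they have equal homomorphism counts from all graphs of treewidth at most $k-1$ (Dvořák, 2010; Dell et al., 2018). Our lower bound uses the graphs of Cai et al. (1992) through the oddomorphism theorem of Roberson (2022). Neuen (2024) applied that theorem to treewidth. Here the target and the available patterns obey the same treewidth bound, so the obstruction must come from the parity of paths and the placement of labels. Our upper bound adapts the connectors and contractors of Lovász and Szegedy (2009), which imitate an edge by paths and a vertex identification by series-parallel graphs.

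## 3. Linear layers

Throughout, $k\ge3$. Networks are evaluated on simple undirected graphs $G=(V,E)$ with $n\ge2k$ nodes, adjacency matrix $A$, and no further features.

### 3.1 Normalized bases

Let $0\le a\le k$. A partition $\mu$ of $[a]$ selects the entries of an order-$a$ tensor whose indices have exactly the equality pattern $\mu$. We call these entries a *slice*, and the blocks of $\mu$ its *variables*. The entries are indexed by injective maps $\mu\to V$. The *top slice* consists of the $k$-tuples of distinct nodes. It is the only slice with $k$ variables, which we call the *axes* $1,\dots,k$.

A basis element, or *class*, is a partition $\gamma$ of the output and input positions together. It reads one slice $\mu$ and writes one slice $\nu$. It also defines a partial injection $\varphi_\gamma$ from $\mu$ to $\nu$, which matches variables lying in the same block of $\gamma$. Its normalized form is
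$$(M_\gamma X)(y)=\operatorname{mean}\{X(x):(y,x)\text{ has equality pattern }\gamma\}$$
on $\nu$, and zero elsewhere. Thus the variables outside the domain of $\varphi_\gamma$ are averaged out. For example, the *axis average* $M_j$ reads and writes the top slice:
$$(M_jX)(v)=\frac1{n-k}\sum_{w\notin\{v_1,\dots,v_k\}}X(v_1,\dots,v_{j-1},w,v_{j+1},\dots,v_k).$$

### 3.2 Tensor representation and networks

A *design* is a pair $(\Gamma,H)$. Here $\Gamma$ is any set of classes between orders at most $k$, and $H$ is a simple graph on $[k]$. Each edge $ij$ of $H$ provides an order-$k$ input channel $A_{ij}(v)=A_{v_i,v_j}$. The encoding of He and Cheng corresponds to the path $1,2,\dots,k$. Invariant classes, whose output has order zero, are always available and are not counted in $\Gamma$.

A *network* $F$ is a finite sequence of tensors ending in a scalar. Each tensor is one of the following:

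- an input channel, or a bias tensor (the indicator of a slice);
- $M_\gamma X$, for an available class $\gamma$ and an earlier tensor $X$;
- $\rho(X_1,\dots,X_r)$, applied entrywise to earlier tensors of equal order.

Unless stated otherwise, the maps $\rho$ are locally Lipschitz and do not depend on $n$. This covers multilayer perceptrons and skip connections. In an *$\eta$-perturbed run*, every entry of every average $M_\gamma X$ may be changed by at most $\eta\|X\|_\infty$.

The *blow-up* $G[m]$ replaces each node by $m$ nonadjacent copies, with copies of adjacent nodes adjacent. A design has *stable $k$-WL power* if, for every two graphs $G,G'$ of equal size that $k$-WL distinguishes, some network satisfies
$$\liminf_{m\to\infty}|F(G[m])-F(G'[m])|>0.$$

### 3.3 Routes and links

A *route* $s\to o$ is a sequence of classes in $\Gamma$ that leads from the top slice back to the top slice, each reading the slice written by its predecessor, whose composite partial injection has domain $[k]\setminus\{s\}$ and range $[k]\setminus\{o\}$. It averages out axis $s$ and leaves axis $o$ vacant. Let $S$ and $O$ be the sets of all $s$ and all $o$ that occur in routes.

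*Links* join two variables of a slice and are generated by two rules.

- In a slice of order $k$, an edge of $H$ with ends in different blocks gives a link of length one between those blocks.
- Let $i_0,\dots,i_r$ be distinct variables of the slice read by $\gamma\in\Gamma$, with consecutive ones joined by links of lengths $\ell_1,\dots,\ell_r$, where $r\ge1$. If $\varphi_\gamma$ is defined on $i_0$ and $i_r$ but on none of the others, then $\varphi_\gamma(i_0)$ and $\varphi_\gamma(i_r)$ are joined by a link of length $\ell_1+\dots+\ell_r$.

A design is *admissible* if it satisfies both of the following conditions.

**(C1)** Some $s\in S$ satisfies $O\cup\{s\}=[k]$. If $k=3$ and $s\notin O$, there must also be a route $s\to o$ for both $o\in O$.

**(C2)** For each $o\in O$, every two axes other than $o$ are joined by a link of odd length.

Only the parities of the lengths matter, so admissibility is decided by a finite closure computation. For $k\ge4$, and given (C1), condition (C2) says that every pair of axes has an odd link.

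## 4. Properties of the linear layers

### 4.1 Patterns

A *pattern* of a slice is a loopless multigraph in which distinct vertices are labelled by the variables of the slice. Patterns are generated as follows.

- **(P1)** Take the edgeless graph on the variables. In a slice of order $k$, one may add the edge given by one edge of $H$ whose ends lie in different blocks.
- **(P2)** Glue two patterns of the same slice along their labelled vertices.
- **(P3)** Apply an available class $\gamma$: rename labels by $\varphi_\gamma$, erase the labels outside its domain, and add isolated vertices for the variables outside its range.

A pattern without labels is *closed*.

**Lemma 1** *Patterns have treewidth at most $k-1$ and are closed under edge deletion. Two variables have a link of length $\ell$ if and only if some pattern joins them by a path of length $\ell$ with unlabelled inner vertices.*

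**Proof.** The label sets in a derivation form a tree decomposition. To delete an edge, omit it in (P1).

Every link yields such a path, by (P2) and (P3). For the converse, use induction on the derivation. In (P2), the path lies in one factor. In (P3), it splits at the vertices whose labels were just erased, which gives the second rule for links. □

### 4.2 The limit network

The *limit network* $\bar F$ treats a slice $\mu$ as a function on all maps $\mu\to V$. It averages the discarded variables independently and uniformly, without distinctness constraints. Write $t(P,G)=\hom(P,G)/|V|^{|V(P)|}$.

**Lemma 2**

*(a) The functions $\bar F$ with polynomial entrywise maps are exactly the linear combinations of densities $t(P,\cdot)$ of closed patterns.*

*(b) For a fixed network, $F(G)=\bar F(G)+O(1/n)$. For $\eta\le1$, every $\eta$-perturbed run outputs $F(G)+O(\eta)$. Both bounds are uniform in $G$.*

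*(c) Let $m\ge k$ and $n=m|V|$. For arbitrary entrywise maps, $\bar F(G)$ is the output of a $(3k^2/n)$-perturbed run on $G[m]$.*

**Proof.** (a) Associate with a pattern the probability that a random extension of an assignment of its labels is a homomorphism. Then (P1) gives the nonzero slices of inputs and biases, (P2) is multiplication, and (P3) is independent averaging.

(b) The average $M_\gamma$ is the independent average conditioned on the new nodes being distinct and avoiding the output tuple. This event fails with probability at most $(k^2+\binom k2)/n\le3k^2/(2n)$. Conditioning therefore changes the mean by at most $3k^2/n$ times the largest absolute value. All values in a fixed network are bounded independently of $G$, so both errors propagate with constant factors.

(c) Pull back every tensor of $\bar F$ on $G$ along the projection $G[m]\to G$. Inputs, biases and entrywise steps are then exact. Since $m\ge k$, every value is attained at an injective index. The estimate in (b) thus bounds the discrepancy at each average by $(3k^2/n)\|X\|_\infty$. □

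## 5. The stable expressive power of graph neural networks

A design *approximates* a graph function $f$ if, for every $\varepsilon>0$, some network satisfies $|F(G)-f(G)|\le\varepsilon$ for all sufficiently large graphs $G$. The *full design* has all classes and $H=K_k$.

**Theorem 3** *For every $k\ge3$ and every design, the following are equivalent.*

1. *The design has stable $k$-WL power.*
2. *It approximates $t(T,\cdot)$ for every simple graph $T$ of treewidth at most $k-1$.*
3. *It approximates every network of the full design.*
4. *It is admissible.*

We prove the upper and lower bounds separately and combine them in Section 5.3.

### 5.1 Admissible designs

**Theorem 4** *An admissible design approximates $t(T,\cdot)$ for every simple graph $T$ of treewidth at most $k-1$.*

Fix $s$ as in (C1). Call a pair of axes *usable* if it avoids some $o\in O$. All pairs are usable, except when $k=3$ and $s\notin O$. In this *exceptional case*, the usable pairs are the two that contain $s$. In either case:

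(∗) Every usable pair is the image of a pair $\{i,j\}$ under a route $s'\to o$ such that $\{i,s'\}$ and $\{s',j\}$ are usable.

Indeed, any route into an axis outside the pair will do, provided we take $s'=s$ in the exceptional case.

An *extended pattern* is built by gluing and routes from the edgeless graph on the axes and from single edges on usable pairs. We ignore unlabelled isolated vertices. By (∗) and gluing, an edge of an extended pattern can be replaced by two edges in series or in parallel. It can therefore be replaced by any two-terminal series-parallel multigraph.

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$, which we also view as an integral operator. Put $t(P,W)=\int\prod_{uv\in E(P)}W(x_u,x_v)\,dx$, ignoring all labels. For the next two lemmas, let $W,W'$ be graphons that give equal densities to all simple patterns of the top slice.

**Lemma 5** *Every extended pattern $P$ satisfies $t(P,W)=t(P,W')$.*

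**Proof.** For a usable pair $e$, let $\Lambda(e)$ be the set of lengths of its links. It has an odd member by (C2). By (∗), there are usable pairs $e_1,e_2$ with $\Lambda(e)\supseteq\Lambda(e_1)+\Lambda(e_2)$, so it also has an even member.

Iterating $e\mapsto e_1$ eventually repeats some pair $f$. Hence $\Lambda(e)\supseteq\Lambda(f)+c$ and $\Lambda(f)\supseteq\Lambda(f)+d$ for some $c\ge0$ and $d\ge1$. It follows that $\Lambda(e)$ contains a progression $\{r+2dj:j\ge0\}$ with $r\ge3$ odd.

Replace each edge of $P$ by a path whose length lies in the progression of the pair on which that edge was introduced. By Lemma 1, every such replacement is a simple pattern, so its two densities agree.

Choose a polynomial $q_N$ within $1/N$ of $\min\{N,y^{-(r-1)/(2d)}\}$ on $[0,1]$, and put $p_N(x)=x^rq_N(x^{2d})$. The exponents of $p_N$ lie in the progression. On $[-1,1]$ we have $|p_N(x)|\le2|x|$ and $p_N(x)\to x$. The eigenvalues of $W$ lie in $[-1,1]$ and are square summable, so $p_N(W)\to W$ in $L^2([0,1]^2)$. The same holds for $W'$.

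With bounded kernels on the other edges, a density is a continuous linear functional of the $L^2$ kernel on one edge. Equality for all lengths in one edge's progression therefore implies equality for length one. Restore the edges one at a time. □

Call an edge set $U$ *contractible* if it is a forest and no edge outside $U$ has both ends in one component of $U$. Write $P/U$ for the contraction, keeping parallel edges.

**Lemma 6** *If $U$ is contractible in an extended pattern $P$, then $t(P/U,W)=t(P/U,W')$.*

**Proof.** We use induction on $|U|$, starting from Lemma 5. Choose $e\in U$. In $P/(U-e)$, it is the only edge between its two distinct ends $x,y$. Assign points $z$ to all other vertices. Let $f_z$ and $h_z$ be the products of $W$ over the edges other than $e$ at $x$ and at $y$, viewed as functions of the point assigned to $x$ or $y$. Let $w(z)$ be the product over the edges at neither vertex. Then
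$$t(P/U,W)=\int\langle f_z,h_z\rangle\,w(z)\,dz.$$

Define $Q(\xi,\xi')=\int f_z(\xi)f_z(\xi')\,dz$. This is the kernel of parallel two-edge paths, with edges possibly repeated, or of the edgeless graph if $e$ is the only edge at $x$. Replace $e$ by $j\ge1$ copies of this graph in series. The result $P_j$ is an extended pattern in which $U-e$ is contractible, and
$$t(P_j/(U-e),W)=\int\langle f_z,Q^jh_z\rangle\,w(z)\,dz.$$

The operator $Q$ is positive semidefinite with norm at most one. Thus $I-(I-Q)^N$ converges strongly to the projection onto $(\ker Q)^\perp$. If $u\in\ker Q$, then $\int\langle f_z,u\rangle^2dz=0$. Using a countable basis of $\ker Q$, we obtain $f_z\perp\ker Q$ for almost every $z$. Dominated convergence gives
$$t(P/U,W)=\lim_{N\to\infty}\sum_{j=1}^N(-1)^{j+1}\binom Nj\,t(P_j/(U-e),W).$$
The same formula holds for $W'$, and the right sides agree by induction. □

**Lemma 7** *Up to isolated vertices, every simple graph $T$ of treewidth at most $k-1$ is $P/U$ for an extended pattern $P$ and a contractible set $U$.*

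**Proof.** Let $\mathcal T$ consist of the labelled graphs $P/U$ of this form in which no component of $U$ contains two labels. It contains the usable edges and is closed under gluing, routes and edge deletion.

We first show that, for each $o\ne s$, the class $\mathcal T$ is closed under an operation $\Pi_o$ of the following kind: erase label $s$, rename the other labels by a fixed bijection onto $[k]\setminus\{o\}$, and add an isolated vertex labelled $o$. In the exceptional case, a route does this. Otherwise, choose routes $s\to o'$ and $s'\to o$, and apply the first. If $o'\ne s'$, join the new isolated vertex $o'$ to the vertex $s'$ and put this edge in $U$. Then apply the second route. It erases label $s'$, but after contraction that vertex keeps the label inherited from $o'$.

We may assume that $T$ is a $(k-1)$-tree. Let $Y$ be a clique of size $k-1$ and $C$ a component of $T-Y$. By the standard structure of such graphs, some $w\in C$ is adjacent to all of $Y$. Moreover, each component $C'$ of $C-w$ is a component of $T-(Y+w-y)$ for some $y\in Y$.

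Let $T_C$ consist of the edges with an end in $C$. We claim that $T_C\in\mathcal T$ for every $o\ne s$ and every labelling of $Y$ by $[k]\setminus\{o\}$, with label $o$ isolated. Pull the labelling back through $\Pi_o$, and give $w$ the label $s$. Each $T_{C'}$ then omits a label other than $s$, so it belongs to $\mathcal T$ by induction on $|C|$. Glue these graphs and the edges from $w$ to $Y$, which are usable. Applying $\Pi_o$ proves the claim.

Finally, fix one such labelled clique $Y$. Glue all the graphs $T_C$ and the edges inside $Y$, which are usable because they avoid $o$. □

**Proof of Theorem 4.** Graphons modulo cut distance zero form a compact metric space, on which densities of simple graphs are continuous (Lovász, 2012, Theorem 9.23 and Lemma 10.23). Let $\mathcal A$ be the unital algebra generated by the densities of simple patterns of the top slice. By Lemmas 5–7, $t(T,\cdot)$ agrees on any two graphons that $\mathcal A$ does not separate. By the Stone-Weierstrass theorem, it lies in the uniform closure of $\mathcal A$. By Lemma 2, each member of $\mathcal A$ is computed on graphs by a fixed network with error $O(1/n)$. □

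### 5.2 A lower bound for all other designs

**Theorem 8** *For every $k\ge3$, there are graphs $G_0,G_1$ of equal size and a graph $B$ of treewidth at most $k-1$ such that $t(B,G_0)\ne t(B,G_1)$ and the following holds. Let $m\ge k$ and $n=m|V(G_0)|$. Every network of an inadmissible design has $(3k^2/n)$-perturbed runs on $G_0[m]$ and $G_1[m]$ with equal outputs. The network may depend on $m$ and may use arbitrary entrywise maps.*

**Construction of the graphs.** Take $2k$ *cores* $c_1,\dots,c_k,c'_1,\dots,c'_k$. The *bags* are $Z_0=\{c_1,\dots,c_k\}$ and $Z_i=Z_0-c_i+c'_i$ for $i\in[k]$. A *face* is a $(k-1)$-subset of a bag.

For each face, add $k$ *spiders*. A spider is a new center joined to every core of the face. One spider is left unchanged. In each of the other $k-1$, the edge to one core is subdivided once, with a different core for each spider. The resulting connected graph is $B$.

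The bags, the sets consisting of a face and a center, and the triples around subdivided edges form a tree decomposition of width $k-1$. We also use two further properties.

- Two cores of a face are joined by paths of lengths two and three through its spiders.
- If $Y\subseteq V(B)$ and $|Y|\le k-1$, the cores of any one bag that lie outside $Y$ belong to one component of $B-Y$. Indeed, any two share a face, and $Y$ misses the non-core vertices of one of its spiders.

Fix $b_*\in V(B)$. The nodes of $G_0$ are the pairs $(b,I)$, where $I$ is an even-size set of edges at $b$. The graph $G_1$ is defined likewise, except that $|I|$ is odd when $b=b_*$. In both graphs, $(b,I)$ and $(b',I')$ are adjacent when $bb'\in E(B)$ and $bb'\notin I\triangle I'$.

Given a homomorphism $\psi:P\to B$, call a vertex $x$ *odd* (respectively *even*) if it has an odd (respectively even) number of neighbors in $\psi^{-1}(b)$ for every neighbor $b$ of $\psi(x)$. The map is an *oddomorphism* if every vertex is odd or even and every fiber contains an odd number of odd vertices.

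Roberson (2022) proves the following for connected $B$ and simple $P$: we have $\hom(P,G_0)\ne\hom(P,G_1)$ if and only if some homomorphism $P\to B$ restricts to an oddomorphism on a subgraph of $P$. The identity map thus gives $t(B,G_0)\ne t(B,G_1)$.

Suppose that some closed pattern distinguishes $G_0$ from $G_1$. After deleting edges, we have a simple closed pattern $P$ with an oddomorphism $\psi:P\to B$. We show that the design must be admissible.

**Cells.** Fix a derivation of $P$, and regard its intermediate patterns as subgraphs of $P$. A *cell* is a connected component of the unlabelled vertices of an intermediate pattern. A cell $C$ is *born* at a step (P3), when a nonempty set $R(C)\subseteq C$ loses its labels. We say that it is born in the slice that this step reads.

Let $\partial C$ be the set of neighbors of $C$ outside $C$. Just before the birth, all of $R(C)\cup\partial C$ is labelled. Hence $|\partial C|\le k-1$, and equality forces a birth in the top slice with $|R(C)|=1$.

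The *children* of $C$ are the components of $C-R(C)$. For each child $D$, the set $\partial D$ meets $R(C)$ and lies in $R(C)\cup\partial C$. The cells form a forest whose roots are the components of $P$.

**Lemma 9** *Let $C$ be born in the top slice, and let $D$ be a child with $|\partial D|=k-1$. Then there is a route $s\to o$, where $s$ is the axis of $R(D)$ at the birth of $D$, and $o$ is the axis not occupied by $\partial D$ just before the birth of $C$.*

**Proof.** The vertices of $\partial D$ stay labelled between the two births. The steps (P3) from the birth of $D$ up to, but excluding, the birth of $C$ form the route. □

**Pivots.** For $C\subseteq V(P)$, let $u_b(C)\in\mathbb F_2$ count the odd vertices in $C\cap\psi^{-1}(b)$. If an edge $bb'$ of $B$ avoids $\psi(\partial C)$, then every edge over $bb'$ that meets $C$ lies inside $C$. Counting these edges from both ends gives $u_b(C)=u_{b'}(C)$. Therefore
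$$b\mapsto u_b(C)\text{ is constant on each component of }B-\psi(\partial C).\tag{1}$$

For a cell $C$ and a bag $Z$, let $\beta_Z(C)$ be the common value of $u_c(C)$ over $c\in Z\setminus\psi(\partial C)$. Call $C$ a *$Z$-pivot* if
$$\beta_Z(C)\ne\sum_{D\text{ a child of }C}\beta_Z(D).$$

The values of $\beta_Z$ at the roots sum to one, because $\psi$ is an oddomorphism. Thus a $Z$-pivot exists. For a $Z$-pivot $C$, the map $\psi$ sends $R(C)\cup\partial C$ bijectively onto $Z$. Otherwise, we could evaluate all the terms above at one missed core, and they would add up. In particular, pivots are born in the top slice.

**Lemma 10** *Let $C$ be a $Z$-pivot, and let $s$ be the axis of a vertex of $R(C)$. For every $o\ne s$, we have $o\in O$, and every two axes other than $o$ have links of both parities.*

**Proof.** Let $x_i$ be the vertex on axis $i$ just before the birth of $C$, and put $z_i=\psi(x_i)$. Let $g$ be the center of any spider on the face $Z-z_o$. It is connected to $z_s$ outside $\psi(\partial C)$, so $u_g(C)=\beta_Z(C)$. No vertex of $R(C)$ maps to $g$, so $u_g(C)$ is the sum of $u_g$ over the children. Some child $D$ therefore satisfies $u_g(D)\ne\beta_Z(D)$.

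Since $\psi(\partial D)\subseteq Z$, equation (1) forces $\partial D=\{x_i:i\ne o\}$. Lemma 9 gives $o\in O$. We also have
$$u_g(D)\ne u_{z_o}(D).\tag{2}$$

Now fix distinct $i,j\ne o$ and a parity. Choose the spider above so that its path from $z_i$ to $z_j$ has this parity. Complete the path to an *even* cycle $K$ through $z_o$, using one spider on $Z-z_i$ and one on $Z-z_j$.

Let $J$ have as vertices those of $D\cup\{x_i,x_j\}$ that map into $K$. Its edges are the edges of $P$ that meet $D$ and map to edges of $K$. By (2), some component $D'$ of $J-\{x_i,x_j\}$ has $u_g(D')\ne u_{z_o}(D')$.

The edge count behind (1) applies equally to $J\to K$. A cycle stays connected after deleting one vertex, so $D'$ must be adjacent in $J$ to both $x_i$ and $x_j$. Thus $J$ contains a path from $x_i$ to $x_j$ with inner vertices in $D$. Since $K$ is bipartite, this path has the chosen parity. Lemma 1 turns it into a link. □

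**Lemma 11** *The design is admissible.*

**Proof.** Take a $Z_0$-pivot $C$, with $s$ and $z_i$ as in Lemma 10.

*Condition (C2).* Lemma 10 covers every $o\ne s$. For $k\ge4$, every pair avoids such an $o$, so nothing remains. Suppose that $k=3$ and $s\in O$, and take a route $s'\to s$. If $s'\ne s$, the route carries an odd link on the pair avoiding $s'$ to the pair avoiding $s$. If $s'=s$, apply it to an odd link and an even link that join $s$ to the two other axes.

*Condition (C1).* We know that $O\supseteq[k]\setminus\{s\}$. If $O=[k]$, any member of $S$ will do. Assume therefore that $O=[k]\setminus\{s\}$. By Lemma 10, the set $R$ of every pivot, for every bag, consists of the vertex on axis $s$.

Fix $o\ne s$. Let $\Phi=Z_0-z_o$, and let $Z'$ be the other bag containing $\Phi$. Call a cell $D$ *split* if $\beta_{Z_0}(D)\ne\beta_{Z'}(D)$. A split cell has $\psi(\partial D)=\Phi$, since otherwise both values could be read at one core. It thus has $k-1$ neighbors and is born in the top slice.

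The cell $C$ is not split, because $z_s\in\Phi\setminus\psi(\partial C)$. It is a $Z_0$-pivot and hence not a $Z'$-pivot. So it has a split child $D$. Every split cell that is not a pivot again has a split child. Descending from $D$, we reach a split pivot whose parent is born in the top slice. Lemma 9 gives $s\in S$.

It remains to find a route $s\to o$ when $k=3$. If $R(D)$ lies on axis $s$, Lemma 9 provides it. Otherwise $D$ is not a pivot, so it has a split child $D'$. Write $R(D)=\{y_p\}$ and $\partial D=\{y_q,y_s\}$, indexed by their axes at the birth of $D$.

Since $s\notin O$, Lemma 9 excludes a child of $D$ with boundary $\{y_p,y_q\}$. Every child is adjacent to $y_p$ and has at most two neighbors, so none is adjacent to $y_q$. Hence $y_py_q$ is an edge, and $\partial D'=\{y_p,y_s\}$. Both $\partial D$ and $\partial D'$ map onto $\Phi$, so $\psi(y_p)=\psi(y_q)$. This is impossible because $B$ has no loops. □

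**Proof of Theorem 8.** By Lemma 11, all closed patterns of an inadmissible design have equal densities in $G_0$ and $G_1$. On these two graphs, $\bar F$ evaluates each entrywise map at finitely many points, where we may replace it by an interpolating polynomial. Lemma 2(a) gives $\bar F(G_0)=\bar F(G_1)$, and Lemma 2(c) gives the perturbed runs. □

### 5.3 Proof of Theorem 3

Theorem 4 gives $4\Rightarrow2$. The homomorphism characterization of $k$-WL and the identity $t(T,G[m])=t(T,G)$ give $2\Rightarrow1$.

The graphs $G_0,G_1$ are distinguished by $k$-WL. For an inadmissible design, Theorem 8 and Lemma 2(b) show that every fixed network has $F(G_0[m])-F(G_1[m])=O(1/m)$. This gives $1\Rightarrow4$.

The values of a limit network of the full design are uniformly bounded, so its entrywise maps can be approximated by polynomials. By Lemmas 1 and 2, the network is then approximated on large graphs by combinations of densities of treewidth at most $k-1$. This gives $2\Rightarrow3$. The full design is admissible, so Theorem 4 gives $3\Rightarrow2$. □

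## 6. The smallest stable designs

### 6.1 Number of channels

**Corollary 12** *Suppose that the classes of $\Gamma$ writing the top slice are exactly $M_1,\dots,M_k$, as in the basis of He and Cheng. Then $(\Gamma,H)$ has stable $k$-WL power if and only if $H$ is connected and non-bipartite. The minimum number of channels is $k$.*

**Proof.** Here $S=O=[k]$, so (C1) holds. Every link of the top slice corresponds to a walk in $H$ of the same length. If $H$ is disconnected or bipartite, two distinct axes have no odd walk between them, and (C2) fails.

Conversely, $M_j$ concatenates links on $\{i,j\}$ and $\{j,l\}$ whenever $i\ne l$. If $H$ is connected, all pairs are therefore linked. An odd cycle gives a pair $\{i,j\}$ with links of both parities. Concatenation at $j$ gives both parities on every pair containing $i$. Concatenation at $i$ then gives them on all other pairs.

A connected non-bipartite graph on $k$ vertices has at least $k$ edges. The path together with the edge $13$ attains this bound. □

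The separation proof of He and Cheng also uses axis sums that include repeated nodes. After normalization, such a sum is within relative error $2k/n$ of a sum of classes of which only $M_j$ writes the top slice. The lower bound therefore covers this variant too, with tolerance $O(k^2/n)$.

The order $1/n$ cannot be improved for their design.

**Proposition 13** *Use the path encoding and the axis averages. Let $G,G'$ have equal size and be distinguished by $k$-WL. There is $c>0$ such that, for every large $m$, some network depending on $n=m|V(G)|$ separates $G[m]$ from $G'[m]$ in all $(c/n)$-perturbed runs.*

**Proof.** Put $X=M_2A_{12}$ and $d(v)=\sum_{w\notin\{v_1,v_4,\dots,v_k\}}A_{v_1,w}$. On the top slice,
$$X=\frac{d-A_{12}-A_{13}}{n-k},\qquad M_3X=\frac{d-A_{12}-X}{n-k}.$$
Hence $A_{13}=X+(n-k)(M_3X-X)$. An $\eta$-perturbed run recovers this channel with error $O(n\eta)$.

Feed it to a fixed separating network for the path together with the edge $13$. For these classes, the construction in Theorem 4 reads the inputs only on the top slice. With $\eta=c/n$, the output error is $O(c)$, which is less than half the gap when $c$ is small. □

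### 6.2 Number of basis elements

A *pure permutation* is a class that reads and writes the top slice and permutes its axes nontrivially without averaging.

**Corollary 14** *Let $k\ge3$, and do not count invariant classes.*

*(a) Among stable designs without pure permutations, the minimum of $|\Gamma|$ is $k-1$.*

*(b) Among all stable designs, the minimum of $|\Gamma|$ is two.*

*Both minima are attained with the single channel $A_{12}$.*

**Proof.** (a) In a route into $o$, the last step other than an identity writes the top slice with range exactly $[k]\setminus\{o\}$. Thus $|\Gamma|\ge|O|\ge k-1$.

For the construction, let $\gamma_o$, for $o\in[k-1]$, read and write the top slice, average out axis $k$, and map $[k-1]$ increasingly onto $[k]\setminus\{o\}$. Then (C1) holds with $s=k$. For $i<j<k$, the class $\gamma_2$ sends $\{1,j\}$ to $\{1,j+1\}$, and $\gamma_1$ sends $\{i,j\}$ to $\{i+1,j+1\}$. Starting from $\{1,2\}$, every pair obtains a link of length one.

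(b) A single pure permutation gives no routes, and any other single class fails by (a).

For the construction, take the cyclic shift of the axes, and the class $\gamma$ on the top slice that averages axis $k$ and swaps axes $1$ and $2$. Applying $\gamma$ twice and conjugating by shifts gives, for each $j$, a route $j\to j$ that fixes all other axes. Hence (C1) holds, and links can be concatenated as in Corollary 12.

The shifts give links of length one around the cycle $1,2,\dots,k$. For $k=3$ this is a triangle. For $k\ge4$, the class $\gamma$ sends $\{2,3\}$ to $\{1,3\}$, which creates a triangle. The argument of Corollary 12 now gives (C2). □

Table 1: Stable $k$-WL power for $k\ge3$. The last two rows exclude invariant readouts.

| Design | Basis elements | Channels | Stable |
|---|---|---|---|
| Normalized $k$-IGN | $\mathrm{bell}(2k)$ per layer | $k^2$ | Yes |
| Normalized GNN-a | $3(2^k-1)-k$ | $k-1$ | No |
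| Normalized GNN-a with $A_{13}$ | $3(2^k-1)-k$ | $k$ | Yes |
| Corollary 14(a) | $k-1$ | 1 | Yes |
| Corollary 14(b) | 2 | 1 | Yes |

## 7. Conclusion

For normalized networks of order $k\ge3$ on simple graphs, stable $k$-WL power is decided by the routes and the odd links of a design. The basis and the encoding can each be made very small, but they must be chosen together. For GNN-a, one additional channel raises the tolerated error on our hard pair from $\Theta(1/n)$ to a constant.

The lower bound concerns worst-case errors on dense graphs. It does not address blocks such as GNN-b, which pass through order $k+1$. The general upper bound uses compactness and gives no bound on network size. Determining the size that each admissible design needs for accuracy $\varepsilon$ remains open.
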